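# Iteration Lower Bounds for the Lagrangean Duals of Multicommodity Capacitated Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Gendron and Crainic showed that several Lagrangean duals of the strong formulation of multicommodity capacitated network design have the same optimal value. They could approach this value with only one of the approaches they tested, and recommended better multiplier methods for the others. We determine how far such methods can go in the worst case, provided that they learn the routing costs only by solving Lagrangean subproblems.

The number of subproblems needed for relative accuracy $\epsilon\le 1/12$ depends on the dual. It is $\Theta(C)$ when flow conservation is relaxed, where $C$ measures how tight the capacities are. It is $\Theta(|A|)$, for $|A|$ arcs, when the flow subproblem separates by commodity. It is $\Theta(\Phi\epsilon^{-2}\log|P|)$ when the flow subproblem keeps the total capacities, where $|P|\ge3$ is the number of commodities and $\Phi\ge2$ bounds the ratio of the total fixed cost to the dual optimum. At constant accuracy, a lower bound of order $\min\{C,\Phi\}$, up to a logarithmic factor, remains when all the duals are combined.

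The lower bounds allow randomization and unlimited computation. The first two matching upper bounds use itemized subproblem costs and are not meant as practical algorithms.

**Key words:** Multicommodity capacitated network design, Lagrangean relaxation, oracle complexity.

## Résumé

Nous étudions le nombre de sous-problèmes à résoudre, dans le pire cas, pour approcher la valeur des duaux lagrangiens classiques d'un problème de conception de réseau. Nos bornes inférieures valent pour toute méthode qui n'accède aux coûts de transport que par ces sous-problèmes. Dans le modèle considéré, elles sont optimales à un facteur constant près pour chaque dual pris séparément.

**Mots-clés :** Conception de réseau, relaxation lagrangienne, complexité d'oracle.

## 1 Introduction

A Lagrangean relaxation is judged by the value of its dual and by the effort needed to reach that value. For fixed charge multicommodity capacitated network design, Gendron and Crainic [7] compared the values. In the strong formulation, relaxing the linking constraints, relaxing flow conservation and applying Lagrangean decomposition all give the linear programming bound $Z(CS)$. Removing the total capacities from the flow subproblems does not change it.

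The effort was far from equal. On their problem P9, where $Z(CS)$ is 1097 (in hundreds), subgradient optimization reached 1056 with the first approach, but only 443 and 384 with the other two. They blamed the zigzagging of the subgradient method and called for better ways to adjust the multipliers.

We ask how much any such improvement can achieve. We consider methods that know all the data except the routing costs, which they see only through the subproblems they solve. Subgradient, bundle, cutting plane and column generation schemes are of this kind, unless they are initialized by a separate computation on the routing costs.

Table 1 gives the results. The parameters $C$ and $\Phi$, defined in Section 2.3, measure the tightness of the capacities and the weight of the fixed costs. These are the two features varied in the experiments of [7].

| Dual | Subproblem containing the routing costs | Subproblems needed |
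|---|---|---|
| $LS$ | one continuous knapsack per arc | $\Theta(C)$ |
| $FS^T$, $DS^T$ | one flow problem per commodity | $\Theta(\lvert A\rvert)$ |
| $FS$, $DS$ | one multicommodity flow problem | $\Theta(\Phi\epsilon^{-2}\log\lvert P\rvert)$ |

*Table 1: Worst-case effort to reach $(1-\epsilon)Z(CS)$, for $\epsilon\le1/12$, in the model of Section 2.3. The last row assumes $\Phi\ge2$ and $|P|\ge3$. Parameters absent from a row are unrestricted.*

We also treat methods that switch freely among the five duals. For $\Phi\ge256$ and $|P|\ge16C$, reaching half of $Z(CS)$ takes $\Omega(\min\{C,\Phi/\log(\Phi|P|)\})$ subproblems, and $O(\min\{C,\Phi\log|P|\})$ suffice. In all the lower bounds, every cost is 0 or 1.

Section 2 defines the duals and the class of methods. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 lists consequences and open questions.

## 2 Formulations

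This section recalls the model and its duals, explains how effort is counted, and reviews related work.

### 2.1 Strong Formulation

Let $G=(N,A)$ be a directed network and $P$ a set of commodities. Commodity $p$ has net demand $d_i^p$ at node $i$. Arc $a$ has a fixed cost $f_a\ge0$, routing costs $c_a^p\ge0$, a total capacity $u_a>0$ and partial capacities $0\le b_a^p\le u_a$. Let

$$Q_a=\Big\{v\in\mathbb R^P:\ 0\le v^p\le b_a^p\ \ \forall p\in P,\quad \sum_p v^p\le u_a\Big\}.$$

Let $X$ be the set of flows $x=(x_a^p)$ that satisfy flow conservation and have $x_a\in Q_a$ on every arc. Let $X^T\supseteq X$ be the set obtained by dropping the total capacities.

The *strong formulation* minimizes $cx+fy$ over $x\in X$ and $y\in\{0,1\}^A$, subject to the *linking constraints*

$$\sum_p x_a^p\le u_ay_a,\qquad x_a^p\le b_a^py_a\qquad\forall a\in A,\ p\in P. \tag{1}$$

Its continuous relaxation is $CS$. We assume that $CS$ is feasible and that its value $Z(CS)$ is positive.

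### 2.2 Lagrangean Duals

Relax flow conservation with multipliers $\pi$, and put $\theta_a^p=\pi_j^p-\pi_i^p$ for $a=(i,j)$. The dual $LS$ maximizes

$$\sum_{i,p}d_i^p\pi_i^p+\sum_a\min\Big\{0,\ f_a+\min_{v\in Q_a}\sum_p(c_a^p-\theta_a^p)v^p\Big\}. \tag{2}$$

The other duals, which we call *flow duals*, maximize a function of the form

$$z(\mu)=\min_{x\in X}\Big\{cx+\sum_a\psi_a(x_a)\Big\}, \tag{3}$$

where the affine functions $\psi_a$ depend on the multipliers $\mu$ but not on $c$.

- *Relaxation of the linking constraints* ($FS$). Here $\mu=(\alpha,\beta)\ge0$ and
$$\psi_a(v)=\sum_p(\alpha_a+\beta_a^p)v^p+\min\Big\{0,\ f_a-\alpha_au_a-\sum_p\beta_a^pb_a^p\Big\}. \tag{4}$$

- *Lagrangean decomposition* ($DS$). Here $\mu=(\sigma,\tau)$ is unrestricted and prices the copy constraints on $x$ and $y$. The original costs stay in the flow subproblem, and
$$\psi_a(v)=\sigma_av+\min\{0,f_a+\tau_a\}+\min\Big\{0,\ -\tau_a-\max_{v'\in Q_a}\sigma_av'\Big\}. \tag{5}$$

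Replacing $X$ by $X^T$ in (3) gives $FS^T$ and $DS^T$, the versions implemented in [7]. By Propositions 3 and 8 of [7], all five duals have optimal value $Z(CS)$.

### 2.3 Multiplier Methods

A *method* is given the network, the demands, the capacities, the fixed costs and an upper bound on the routing costs. In one *call*, it chooses multipliers and receives:

- the value of the Lagrangean subproblem;
- the lexicographically smallest optimal solution, for a fixed ordering of the variables;
- the cost $c_a^p$ of every pair with $x_a^p>0$ in this solution.

For decomposition, the last item concerns the original flow variables, since their copies carry no routing cost. An answer determines the usual subgradient, as well as the value and subgradient of each block of the subproblem. The method may use randomization and unlimited computation between calls.

Let $B_k$ be the largest of 0 and the values of the first $k$ calls. We say that $k$ calls *suffice* for a class of instances if some method has $B_k\ge(1-\epsilon)Z(CS)$ with probability at least $1/2$ on each of them.

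We use two parameters.

- The *capacity index* $C$ is the least number of groups into which $P$ can be partitioned so that each group $H$ satisfies $\sum_{p\in H}b_a^p\le u_a$ on every arc. Thus $C\le|P|$. In Propositions 2 and 5, it equals the capacity ratio defined in [7] for general networks.
- The *fixed cost weight* is $\Phi=\sum_af_a/Z(CS)$.

### 2.4 Related Problems and Methods

The duals of [7] have been studied computationally by Holmberg and Yuan [8], by Crainic, Frangioni and Gendron [4], and by Frangioni, Gendron and Gorgone [6]. We know of no earlier iteration lower bound for them.

The bounds of Nemirovski and Yudin [11] concern arbitrary convex functions, and need not hold for functions as structured as (2) and (3). The closest result is that of Klein and Young [10]. They use random packing problems to bound the iterations of Dantzig–Wolfe schemes by a product of a width, a logarithm and $\epsilon^{-2}$. Diakonikolas and Kornowski [5] treat packing and covering problems accessed by matrix-vector products. Bienstock and Iyengar [3] improve the dependence on $\epsilon$ for packing problems by using quadratic subproblems, which are outside our model.

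Several of our tools are borrowed. Random instances are used as in Yao [14]. Proposition 4 hides linear pieces in the manner of [10, 11]. It indexes commodities by sign vectors, as in regret lower bounds [2], and equalizes flows through a second commodity, in the spirit of Itai [9]. The costs in Proposition 5 imitate hard inputs for set disjointness [13]. Proposition 6a is a standard application of multiplicative weights [1, 12].

## 3 Limits of the Relaxations

We first treat each type of subproblem separately, and then allow them to be combined.

### 3.1 Definitions

In each construction, only the routing costs are random. It is enough to consider deterministic methods, since the bounds can then be averaged over the random choices of a method. We let a method act arbitrarily on histories that no instance can produce.

We often compute the answer to a call by *reading* some of the costs. Let $\hat c$ agree with $c$ on the costs read so far and be zero elsewhere. If the value of the call is the same for $c$ and $\hat c$, weak duality gives

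$$\text{value of the call}\ \le\ \hat cx+fy\qquad\text{for every }(x,y)\text{ feasible for }CS. \tag{6}$$

The first result isolates what we need to know about (4) and (5).

**Proposition 1**

*For each flow dual and all multipliers:*

*a) $\psi_a(0)\le0$, and $\psi_a(v)\le f_a$ for all $v\in Q_a$;*

*b) $z(\mu)\le cx+\sum_{a:f_a>0}\psi_a(x_a)$ for all $x\in X$.*

**Proof:**

For the first inequality of a), take the term 0 in each minimum of (4) or (5). For the second, take the other term. Part b) follows from a) and $X\subseteq X^T$. □

### 3.2 Relaxing Flow Conservation

On the following instances, the bound from $LS$ can grow only linearly with the number of calls, while the flow duals are solved at once.

**Proposition 2**

*For all positive integers $C$ and $u$, there is a random instance with $C+2$ nodes, $Cu$ commodities of unit demand, capacity index $C$ and $Z(CS)=Cu$, such that:*

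*a) every method for $LS$ satisfies $\mathbb E B_k\le\dfrac{4k}{C}Z(CS)$;*

*b) zero multipliers are optimal for each flow dual.*

**Proof:**

Join a common origin to a common destination by $C$ disjoint *routes* of two arcs each. Every arc has total capacity $u$, partial capacities 1 and no fixed cost. A *cell* is a pair consisting of a route and a commodity. Independently for each cell, the routing costs on the two arcs are $(0,1)$ or $(1,0)$, with equal probability. Every route costs 1 for every commodity, which gives $Z(CS)=Cu$ and part b).

To answer a call, perform the following *scan* on each arc $a$. List the commodities by decreasing $\theta_a^p$. Among ties, put first the commodity whose variable comes later in the lexicographic ordering. Read the cells in this order until $u$ commodities of cost zero on $a$ have been met, or the list ends. Cells read earlier count towards this total.

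Whatever its nonnegative cost, an unscanned commodity $p$ has no flow on $a$ in the answer. Otherwise, one of the $u$ scanned commodities of cost zero has flow less than 1. Moving flow from $p$ to that commodity gives a solution that is either cheaper, or equally cheap and lexicographically smaller.

Hence the answer depends only on the cells read, and (6) applies. Spreading each commodity evenly over the routes gives

$$B_k\le\frac1C\,(\text{number of cells read in the first }k\text{ calls}).$$

Given the past, a new cell has cost zero on the scanned arc with probability $1/2$. A scan therefore reads at most $2u$ new cells in expectation. There are $2C$ scans per call, so $\mathbb EB_k\le4uk$. □

Taking $u=1$ gives a bound linear in both $|P|$ and $|N|$. All feasible flows have the same cost here, so a heuristic upper bound carries no information about $c$. In particular, the proposition covers the stepsize rule of [7].

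### 3.3 Flow Subproblems without Total Capacities

Removing the total capacities preserves the optimal value. It can nevertheless raise the number of calls from one to a constant fraction of the number of arcs, even in a dense network.

**Proposition 3**

*For every even $n\ge2$, there is a random instance with two commodities, $2n+2$ nodes, $n^2+2n$ arcs and $Z(CS)=n^2/2$, such that:*

*a) every method for $FS^T$ or $DS^T$ satisfies $\mathbb EB_k\le\dfrac{8k}{|A|}Z(CS)$;*

*b) zero multipliers are optimal for $FS$ and $DS$.*

**Proof:**

Let $R=n^2$. Join $n$ left nodes to $n$ right nodes by all $R$ possible arcs, called *gates*. Add an arc from a source to each left node, and from each right node to a sink. All total capacities are $R$, and all fixed costs are zero. This already implies b).

Commodity 1 sends $R$ units from the source to the sink and has partial capacities $R$. Commodity 2 has supply $n(R-1)$ at each left node and the same demand at each right node. Its partial capacity is $R-1$ on gates and zero elsewhere. It must fill these capacities, so the only flow in $X$ puts one unit of commodity 1 on every gate.

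Divide the gates into pairs. Independently in each pair, choose one gate uniformly and give it cost 1 for commodity 1. All other routing costs are zero. Thus $Z(CS)=R/2$.

In a subproblem over $X^T$, commodity 1 uses a single gate. This gate minimizes the sum of its routing cost and a path price determined by the multipliers. Scan the gates by increasing price, breaking ties by the lexicographic order of the corresponding flows. Read the pair of each scanned gate, and stop at the first gate of cost zero.

No later gate can be returned, whatever its nonnegative cost. By (6), $B_k$ is at most the number of pairs read. Each new pair stops the scan with conditional probability $1/2$, so

$$\mathbb EB_k\le2k=\frac{4k}{R}Z(CS).$$

Part a) follows from $|A|\le2R$. □

### 3.4 Flow Subproblems with Total Capacities

When the total capacities are kept, the fixed costs become the obstacle. The next bound is tight in three parameters at once.

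**Proposition 4**

*Let $\Phi\ge2$ and $d\ge1$ be integers, and let $0<\epsilon\le1/12$. Put*

$$\ell=\Big\lfloor\frac1{12\epsilon}\Big\rfloor,\qquad R=d\Phi\ell^2\ \ge\ \frac{d\Phi}{576\,\epsilon^2}.$$

*There is a random instance with $2^d+1$ commodities, capacity index 2 and size polynomial in $\Phi$, $2^d$ and $1/\epsilon$, with the following property. For every method for $FS$ or $DS$, with probability at least $9/10$, the fixed cost weight is at most $\Phi$ and $B_R<(1-\epsilon)Z(CS)$.*

**Proof:**

Set

$$q=\frac1\Phi,\qquad\delta=\frac q{9\ell},\qquad m=\Big\lceil\frac{R\ln R+3}{2\delta^2}\Big\rceil.$$

Divide the indices $r=1,\dots,R$ into $d$ groups of size $h=\Phi\ell^2$, and let $g(r)$ be the group of $r$.

*The network.* There is one *blocking commodity*, and one commodity for each sign vector $s\in\{-1,1\}^d$. An arc is *open* to a commodity if the partial capacity is 1. All other partial capacities are zero. Unless stated otherwise, an arc has total capacity 1 and no cost.

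Commodity $s$ sends one unit from a node $n_{s,0}$ to a node $n_{s,m}$, through stages $j=1,\dots,m$. Stage $j$ contains:

- one *toll arc*, open to all sign commodities, with total capacity $2^d$ and fixed cost 1;
- for each $r$ and $s$, a *gate* arc $(r,j,s)$, open to $s$ and to the blocking commodity.

These arcs have distinct new endpoints. We add the following arcs, open only to $s$:

- from $n_{s,j-1}$ to the tail of each gate $(r,j,s)$;
- from the head of each such gate to the tail of the toll arc;
- from the head of each such gate to $n_{s,j}$, called *bypass* $(r,j,s)$;
- from the head of the toll arc to $n_{s,j}$.

The blocking commodity sends $R-1$ units between two new nodes along $R$ *lanes*. Lane $r$ passes through all the gates $(r,j,s)$ in lexicographic order of $(j,s)$. Its connecting arcs are open only to the blocking commodity. The sign commodities together fit on every arc, so the capacity index is 2.

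Draw independent variables $\xi_{rj}$, equal to $1$ and to $-1$ with probability $q$ each, and to 0 otherwise. Bypass $(r,j,s)$ costs 1 if $\xi_{rj}=s_{g(r)}$, and 0 otherwise. Write $\xi_r=(\xi_{rj})_j$.

*The feasible flows.* For $x\in X$, let $1-\lambda_r$ be the flow in lane $r$. Then $\lambda\ge0$ and $\sum_r\lambda_r=1$. Commodity $s$ can send at most $\lambda_r$ through gate $(r,j,s)$, and must send one unit through stage $j$. It therefore sends exactly $\lambda_r$ through that gate.

Thus $x$ is an affine function of $\lambda$ and of the bypass flows, and the flow on bypass $(r,j,s)$ ranges freely over $[0,\lambda_r]$. It follows that $X$ is the convex hull of the faces $X_r=\{x\in X:\lambda_r=1\}$.

The flow returned by a call is a vertex of $X$. It lies in some $X_r$ and is the lexicographically smallest optimum there. Consequently, the whole answer is determined by the multipliers, the index $r$ and the vector $\xi_r$.

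*The optimal value.* Let $S_{gj}=\sum_{r:g(r)=g}\xi_{rj}$. Let $s(j)$ be the vector of signs of $S_{1j},\dots,S_{dj}$, where zero has sign $+1$. Let $I_{rj}$ be the indicator of the event $\xi_{rj}=s(j)_{g(r)}$.

If $I_{rj}=1$, the flow of commodity $s(j)$ leaving gate $(r,j,s(j))$ either pays for the bypass or enters the toll arc. By (1), stage $j$ costs at least $\sum_r\lambda_rI_{rj}$ in $CS$. Hence

$$Z(CS)\ge\min_r\sum_jI_{rj}. \tag{7}$$

The variable $S=S_{gj}$ has second moment $V=2qh=2\ell^2$, and fourth moment at most $V+3V^2\le4V^2$. Hölder's inequality gives

$$\mathbb E|S|\ge\frac{V^{3/2}}{(4V^2)^{1/2}}=\frac{\ell}{\sqrt2}\ge\frac{2\ell}3.$$

Within group $g$, we have $\sum_rI_{rj}=\frac12\big(\sum_r|\xi_{rj}|+|S_{gj}|\big)$. By symmetry within the group,

$$\mathbb EI_{rj}\ge q+\frac{\ell}{3h}=q+3\delta.$$

The stages are independent. By (7) and Hoeffding's inequality,

$$Z(CS)\ge m(q+2\delta) \tag{8}$$

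except with probability at most $Re^{-2\delta^2m}$. When (8) holds, the fixed cost weight is at most $1/q=\Phi$.

*Multipliers chosen without seeing a lane.* Fix $r$, and suppose that $\mu$ is independent of $\xi_r$. Take the flow in $X_r$ that uses a bypass exactly when it is free. Its routing cost is zero.

Let $v^+$ and $v^-$ be the indicator vectors of the sign commodities with $s_{g(r)}=1$ and $s_{g(r)}=-1$. On toll arc $j$, this flow equals $v^+$, $v^-$ or 0, according as $\xi_{rj}$ is $1$, $-1$ or 0.

Write $\psi_j$ for the affine function of this arc. By Proposition 1a, we have $\psi_j(0)\le0$, $\psi_j(v^\pm)\le1$ and

$$\psi_j(v^+)+\psi_j(v^-)=\psi_j(0)+\psi_j(v^++v^-)\le1.$$

The positive parts of $\psi_j(v^+)$ and $\psi_j(v^-)$ therefore sum to at most 1. Given $\mu$, Proposition 1b bounds $z(\mu)$ by a sum of $m$ independent variables in $[0,1]$, each of mean at most $q$. Hence

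$$\Pr\big[z(\mu)>m(q+\delta)\big]\le e^{-2\delta^2m}. \tag{9}$$

*Adaptive methods.* Fix a sequence $(r_1,\dots,r_t)$ with $0\le t<R$. Run the method, answering its $i$th call by optimizing over $X_{r_i}$. Its next multipliers depend only on $\xi_{r_1},\dots,\xi_{r_t}$. Some index is absent from the sequence, so (9) applies to these multipliers.

There are at most $R^R$ such sequences, and each of the first $R$ calls of the true run arises from one of them. Thus both (8) and $B_R\le m(q+\delta)$ hold, except with probability at most

$$(R+R^R)e^{-2\delta^2m}\le2e^{-3}<\frac1{10}.$$

When both hold,

$$\frac{B_R}{Z(CS)}\le\frac{9\ell+1}{9\ell+2}\le1-\frac1{11\ell}<1-\epsilon.\qquad\square$$

### 3.5 Combining the Relaxations

Each preceding instance is easy for some other dual. For Proposition 4, this follows from Proposition 6b below. One might therefore hope to gain by passing information between the subproblems. The next instance resists all five duals together.

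**Proposition 5**

*Let $C,u\ge1$ and $\Phi\ge2$ be integers, and put $n=Cu$ and $m=\Phi n$. There is a random instance with $m+2$ nodes, $n$ commodities of unit demand, capacity index $C$, fixed cost weight at most $\Phi$ and $Z(CS)\ge n$, with the following property. Every method that may choose any of the five duals at each call satisfies*

$$\mathbb EB_k\le n\left(\frac1u+\frac1{\sqrt\Phi}+\frac{7k}C+\frac{k\ln(6m)}\Phi\right). \tag{10}$$

**Proof:**

Use the construction of Proposition 2 with $m$ routes, and make two changes. The first arc of each route now has fixed cost 1. Each route $r$ also has an *owner* $o(r)$, chosen independently and uniformly in $P$, and the cell $(r,o(r))$ has costs $(0,0)$.

In $CS$, the fixed cost paid on a route is at least the flow of its owner. Every other unit pays a routing cost of 1. Thus $Z(CS)\ge n$, and the fixed cost weight is at most $m/n=\Phi$.

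*The value of a call to $LS$.* The scans of Proposition 2 still determine the answer. Suppose that $N_r$ cells have been read on route $r$, including those read for the current call. Apply (6) to the even spread of all commodities, with $y_a=n/(mu)$ on every arc. The value of the call is at most

$$\frac nu+\frac1\Phi\sum_r\frac{N_r}n. \tag{11}$$

*The value of a call to a flow dual.* Let $\psi_r$ be the affine function on the first arc of route $r$. Put $w_{rp}=\max\{0,\psi_r(e_p)\}$, where $e_p$ is a unit vector. For a nonempty set $H$ of at most $u$ commodities, Proposition 1a gives

$$\sum_{p\in H}\psi_r(e_p)=\psi_r\Big(\sum_{p\in H}e_p\Big)+(|H|-1)\psi_r(0)\le1.$$

Hence the $u$ largest numbers $w_{rp}$ on a route sum to at most 1. Call their commodities the *favorites* of the route, breaking ties by index. Every other commodity has $w_{rp}\le1/u$.

Let $m_p$ be the number of routes owned by $p$. Send $1/\Phi$ units of $p$ on each of $\min\{m_p,\Phi\}$ of these routes. Spread the remainder evenly over all routes. The total remainder is

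$$D=\sum_p\max\{0,\ 1-m_p/\Phi\}.$$

Each $m_p$ has mean $\Phi$ and variance at most $\Phi$, so $\mathbb ED\le n/(2\sqrt\Phi)$.

Every route carries at most $2/\Phi\le1$ units. This flow therefore belongs to $X$, and $\psi_r(x_r)\le\sum_pw_{rp}x_r^p$. In the bound of Proposition 1b, each unit of the remainder contributes at most 2. The value of the call is thus at most

$$\frac nu+2D+\frac1\Phi\,\big|\{r:\ o(r)\text{ is a favorite of }r\}\big|. \tag{12}$$

*Scripts.* The flow returned for a flow dual is a vertex of a transportation polytope with integer data. It assigns each commodity to one route. The answer is therefore specified by giving, for each commodity, a route and one of three cost pairs. A *script* is a list of $k$ such specifications. There are $(3m)^{nk}$ scripts.

Fix a script and an index $t\le k$. Run the method up to call $t$, answering calls to flow duals from the script and calls to $LS$ by scans.

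If call $t$ is to $LS$, let $Y=\sum_rN_r/n$. Otherwise, read the cells of the favorites on every route, and let $Y$ be the number of routes on which the owner's cell has been read. The true run agrees with some script. By (11) and (12),

$$B_k\le\frac nu+2D+\frac1\Phi\max Y, \tag{13}$$

where the maximum is over all scripts and all $t$.

*One script.* Once the script and $t$ are fixed, the costs are accessed only by reading cells. We may generate them as they are read.

For each route $r$, draw a uniform index $J_r\in\{1,\dots,n\}$ and an infinite sequence of fair coins, all independently. The $J_r$th new cell read on the route is the owner's. For $j\ne J_r$, the $j$th new cell has cost zero on the scanned arc exactly when the $j$th coin is heads. When reading favorites, regard the first arc as the scanned one.

Let $L_r$ be the position of the $2uk$th head, so that $\mathbb EL_r=4uk$. Count the reading of the favorites as a scan. Each route then undergoes at most $2k$ scans, and none continues beyond its $u$th new head. Hence at most $L_r$ cells are read on route $r$.

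It follows that $Y$ is at most one of the two sums

$$Y_1=\sum_r\min\{1,L_r/n\},\qquad Y_2=\sum_r\mathbf 1[J_r\le L_r].$$

Each sum has $m$ independent terms in $[0,1]$, of mean at most $4k/C$. Since $e^v\le1+(e-1)v$ on $[0,1]$ and $4(e-1)<7$,

$$\mathbb Ee^Y\le\mathbb Ee^{Y_1}+\mathbb Ee^{Y_2}\le2e^{7km/C}.$$

Sum this over all scripts and all $t$. Jensen's inequality and $2k\le2^k$ give

$$\mathbb E\max Y\le\frac{7km}C+\ln(2k)+nk\ln(3m)\le\frac{7km}C+nk\ln(6m).$$

Substituting in (13) proves (10). □

On this instance, one call to $FS^T$ with $\alpha_a=f_a/u_a$ and $\beta=0$ already returns at least $n/u$. Inequality (10) limits what further calls can add to that elementary bound.

## 4 Algorithmic Issues

We now show that Propositions 2, 3 and 4 cannot be improved by more than a constant factor in our model. Part a) below is an explicit update rule that uses only the returned flows. Parts b) and c) recover the costs from the answers and then optimize offline. They serve only to establish tightness.

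**Proposition 6**

*a) For $FS$ or $DS$ and $0<\epsilon<1$, the value $(1-\epsilon)Z(CS)$ can be reached in $\max\{1,\lceil4\Phi\epsilon^{-2}\ln(|P|+1)\rceil\}$ calls.*

*b) For $LS$, the value $Z(CS)$ can be reached in $2C+1$ calls.*

*c) For $FS^T$ or $DS^T$, the value $Z(CS)$ can be reached in $|A|+1$ calls.*

**Proof:**

Setting $\sigma_a^p=\alpha_a+\beta_a^p$ and $\tau_a=-\alpha_au_a-\sum_p\beta_a^pb_a^p$ makes (5) equal to (4). In a) and c), it is therefore enough to treat $FS$ and $FS^T$.

For part a), define the *loads* of arc $a$ by

$$g_{a0}(x)=\sum_p\frac{x_a^p}{u_a},\qquad g_{ap}(x)=\frac{x_a^p}{b_a^p}\quad\text{when }b_a^p>0.$$

They lie in $[0,1]$ for $x\in X$. Keep a probability vector $w_a$ on the loads of each arc, initially uniform. At call $t$, use

$$\alpha_a=f_aw_{a0}^t/u_a,\qquad\beta_a^p=f_aw_{ap}^t/b_a^p,$$

with $\beta_a^p=0$ when $b_a^p=0$. If $x^t$ is the returned flow, the value of the call is

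$$cx^t+\sum_af_a\sum_jw_{aj}^tg_{aj}(x^t).$$

Then multiply each $w_{aj}^t$ by $1+\eta g_{aj}(x^t)$, where $\eta=\epsilon/2$, and normalize.

Compare the sum of the unnormalized weights with any one of them. Using $v-v^2\le\ln(1+v)\le v$ on $[0,1/2]$, we obtain

$$\sum_{t=1}^k\sum_jw_{aj}^tg_{aj}(x^t)\ge(1-\eta)\max_j\sum_{t=1}^kg_{aj}(x^t)-\frac{\ln(|P|+1)}\eta.$$

The average $\bar x$ of the returned flows, with $\bar y_a=\max_jg_{aj}(\bar x)$, is feasible for $CS$. The average value of the calls is thus at least

$$\Big(1-\eta-\frac{\Phi\ln(|P|+1)}{\eta k}\Big)Z(CS),$$

which proves a).

For part b), number the nodes, and let $H$ be a group in the definition of $C$. Put $\pi_i^p=\Lambda i$ for $p\in H$, and $\pi_i^p=0$ otherwise. The group fits on every arc. For $\Lambda$ large enough, the answer therefore has $x_a^p=b_a^p$ for all $p\in H$ and all arcs $a=(i,j)$ with $i<j$. Replacing $\Lambda$ by $-\Lambda$ handles the other arcs. After $2C$ calls, every cost with $b_a^p>0$ is known, and the last call can use optimal multipliers.

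For part c), the commodities can be priced independently through $\beta$, with $\alpha=0$. Call a flow of one commodity *acyclic* if its support contains no directed cycle. We devote one call to each arc $a$.

Suppose that some acyclic feasible flow of commodity $p$ uses $a$, and let $A'$ be its support. The feasible flows of $p$ supported in $A'$ form a face, which has a vertex $\bar x$ that uses $a$. Choose prices on $A'$ for which $\bar x$ is the unique optimum on this face.

Adding differences of node potentials that increase along a topological order makes these prices nonnegative. It changes the objective on the face only by a constant. Large prices outside $A'$ then make $\bar x$ the unique optimum among all feasible flows of $p$. After scaling the prices, this remains true for all routing costs within the known bound. The call then reveals $c_a^p$.

After $|A|$ calls, the cost of every acyclic feasible flow is known. With nonnegative costs and multipliers, each commodity has an acyclic optimal flow. The dual function is therefore known, and the last call can use a maximizer. □

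Table 1 now follows. Success with probability $1/2$ for some $\epsilon\le1/2$ requires $\mathbb EB_k\ge Z(CS)/4$ on each instance. Propositions 2 and 3 then give $k\ge C/16$ and $k\ge|A|/32$ on their respective families. Proposition 4 gives the third row with $d=\lfloor\log_2(|P|-1)\rfloor$, after rounding $\Phi$ down.

For combined methods, take $u=16$ and $\Phi\ge256$ in Proposition 5. Reaching half of $Z(CS)$ with probability $1/2$ requires

$$k\ge\min\Big\{\frac C{112},\ \frac\Phi{16\ln(6\Phi|P|)}\Big\}.$$

By Propositions 6a and 6b, $O(\min\{C,\Phi\log|P|\})$ calls suffice.

## 5 Conclusions and Perspectives

The five duals have one optimal value but three different worst-case iteration counts. For methods that see the routing costs only through the subproblems, we draw the following conclusions.

- Zigzagging is not the only obstacle when flow conservation is relaxed. A tight arc displays few commodities in each subproblem, and this alone forces a number of calls proportional to $C$.
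- Removing the total capacities makes each flow subproblem cheaper, but may increase the number of calls by a factor proportional to $|A|$. Neither $FS^T$ nor $LS$ is uniformly easier than the other.
- With the total capacities kept, multiplicative weights are optimal up to a constant factor, for both relaxation and decomposition. No bundle or cutting plane scheme has a better guarantee in terms of $\Phi$, $|P|$ and $\epsilon$ alone.
- When capacities are tight and fixed costs are heavy, combining the duals does not remove the difficulty. A method must then use the routing costs directly or solve different subproblems.

These are worst-case statements, and they do not predict performance on the random test problems of [7].

Three questions remain open. The first is to close the logarithmic gap for combined methods. The second is to find the dependence on $\epsilon$ for uncapacitated problems, since Proposition 4 relies on shared capacities. The third is to extend the classification to the duals strengthened by the knapsack inequalities of [7].
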